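\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\noindent
{\Large \bf Paths of maximal dependence in large Gaussian portfolios:\\[1mm] condensation and a two-thirds law}

\vspace*{8mm}

\noindent
\rule{\textwidth}{0.2mm}

\medskip

\noindent
\begin{center}
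Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract.}
For two positively correlated Gaussian risks, the path of maximal dependence is known to be the diagonal. We determine its asymptotic behaviour for $d$ stationary Gaussian risks, assuming summable correlations and a positive spectral density whose only maximum is a non-degenerate one at frequency zero. At a fixed level and with $d\to\infty$, the path condenses. In a time series, almost all the stress falls on a single window whose length has order $(d/\log d)^{1/3}$; in a random field, it falls on an ellipsoid. We find the size and the profile of this region, and two terms of the logarithm of the maximal probability, which exceeds the diagonal probability by a factor exponential in $d$. For risks arranged on a long cycle, we locate a sharp transition: the path is exactly diagonal far enough in the tail, and it jumps to a window that covers, asymptotically, two thirds of the risks. The main tool is a dimension-free refinement of the Gaussian decoupling inequality for orthants.

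\medskip

\noindent
\rule{\textwidth}{0.2mm}

\section{Introduction}
\label{sec-intro}

A stress test of a large portfolio has to say how adverse a scenario is, and also where the adversity falls. When the risks are the results of consecutive periods, or the losses at the sites of a region, two designs suggest themselves:
\begin{enumerate}[1)]
\item all risks are pushed to the same quantile; or
\item a group of neighbouring risks is pushed far into the tail, and the others are left alone.
\end{enumerate}
The first design evaluates the copula $C$ of the portfolio on its diagonal, as do the classical indices of tail dependence (cf., e.g., Ledford and Tawn, 1996; Hua and Joe, 2011). Furman et al.\ (2015) proposed, for two risks, a way of comparing it with other designs: among the scenarios that would be equally likely under independence, choose the one that is the most likely under $C$. With $d$ risks, this leads to the maximal probability
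\begin{equation}\label{pi}
\Pi^*(u)=\max\Big\{C(x):\ x\in(0,1]^d,\ \prod_j x_j=u^d\Big\},\qquad 0<u<1 ,
\end{equation}
whose maximizers trace out the paths of maximal dependence.

For the bivariate Gaussian copula with positive correlation, Furman et al.\ (2016) proved that the maximum is attained on the diagonal and nowhere else. We ask what happens when the Gaussian risks are many, and stationary, so that the model singles out none of them.

Under the spectral conditions (A1) and (A2) of Section \ref{sec-frame}, which cover the usual first-order autoregression with positive coefficient, the answer is that the second design wins. For a time series at a fixed level $u$, with $s=d\log(1/u)$ and $d\to\infty$, we prove that
\begin{equation}\label{intro-exp}
\Pi^*(u)=u^{d/\nu}\exp\Big\{-\big(a_*+o(1)\big)\,s^{1/3}(\log s)^{2/3}\Big\},
\end{equation}
where $\nu$ is the sum of the correlations and $a_*>0$ is explicit. Every maximizer concentrates on one window, with a squared cosine as its profile. In a random field, the window becomes an ellipsoid. When the risks are arranged on a cycle, the copula is invariant under rotations and the two designs compete: the diagonal is the exact maximizer until the best window has shrunk to about two thirds of the cycle, and then the path jumps. The fraction $2/3$ does not depend on the correlations.

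We proceed as follows. Section \ref{sec-frame} sets up the models and discusses earlier work. Section \ref{sec-main} states the results, and Section \ref{sec-dec} presents the inequality behind them. Examples are worked out in Section \ref{sec-ex}, and Section \ref{sec-end} contains closing remarks. All proofs are in Appendix \ref{appendix}.

\section{Paths of maximal dependence for stationary risks}
\label{sec-frame}

\begin{definition}\label{def-path}\rm
A maximizer in (\ref{pi}) is called a point of maximal dependence at level $u$. A path of maximal dependence is a choice of one such point for every $u\in(0,1)$, with all coordinates converging to $0$ when $u\downarrow0$.
\end{definition}

Points of maximal dependence exist by compactness. It is convenient to describe a point $x$ at level $u$ by
\[
s_j:=-\log x_j\ge0\qquad\textrm{and}\qquad s:=\sum_j s_j=d\log(1/u).
\]
We call $s_j$ the stress on risk $j$, and $s$ the total stress. The diagonal shares the total stress equally. In some portfolios this is optimal however large $d$ may be.

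\begin{example}\rm
An extreme-value copula, such as the Marshall-Olkin copula, has $-\log C(x)$ convex in $(s_1,\dots,s_d)$. If the copula is invariant under cyclic shifts, then averaging the stresses over all shifts cannot decrease $C$. The diagonal is therefore a path of maximal dependence.
\end{example}

We now turn to Gaussian risks. Let $r$ be the correlation function of a stationary Gaussian field on $\Z^k$, where $k\ge1$ is fixed, and let $f(\xi)=\sum_j r(j)e^{-ij\cdot\xi}$, $\xi\in[-\pi,\pi]^k$, be its spectral density. We assume that
\begin{enumerate}
\item[(A1)] $\sum_j|r(j)|<\infty$, and $f$ is everywhere positive; and
\item[(A2)] $f(\xi)<\nu:=f(0)$ for all $\xi\ne0$, and there is a positive definite matrix $\Gamma$ such that
\[
\frac1{f(\xi)}=\frac1\nu+\xi^\top\Gamma\xi+o(|\xi|^2)\quad\textrm{when}\quad\xi\to0 .
\]
\end{enumerate}
Condition (A2) holds, for instance, if $r\ge0$, if $r$ is positive at the $k$ unit vectors, and if $\sum_j|j|^2r(j)<\infty$. Since the average of $f$ is $1$, we have $\nu>1$, and we put
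\[
\theta:=1-1/\nu\in(0,1).
\]

\begin{definition}\label{def-models}\rm
In the \emph{box model}, the $d=n^k$ risks are indexed by $\{1,\dots,n\}^k$, and $C$ is the Gaussian copula with correlations $\Sigma_{ij}=r(i-j)$. In the \emph{cyclic model}, we have $k=1$, the $d\ge2$ risks are indexed by $\Z/d\Z$, and $C$ is the Gaussian copula with correlations
\[
\Sigma_{ij}=\frac1{r_d}\sum_{l\in\Z}r(i-j+ld),\qquad\textrm{where}\quad r_d:=\sum_{l\in\Z}r(ld).
\]
\end{definition}

In the cyclic model, the eigenvalues of $\Sigma$ are $f(2\pi l/d)/r_d$. The largest is $\nu_d:=\nu/r_d>1$, and $r_d\to1$ when $d\to\infty$. In the box model, we set $r_d:=1$ and $\nu_d:=\nu$.

Before stating the results, we place them among earlier ones. Off-diagonal paths for symmetric bivariate copulas were produced by Furman et al.\ (2015, 2016) by mixing an asymmetric copula with its mirror image. Koike et al.\ (2023) maximize the tail copula over rectangles of unit area, and Koike et al.\ (2026a) connect this with paths. Koike et al.\ (2026b) extend the measure to boxes of unit volume in any fixed dimension, which is the normalization used in (\ref{pi}). Their measure vanishes for non-singular Gaussian copulas, whose tail copula is zero. Gaussian orthant probabilities in a fixed dimension are well understood (cf., e.g., Hashorva and H\"usler, 2003; Hua and Joe, 2011). The closest result that is uniform in the dimension is the decoupling inequality of Klein et al.\ (1982). In the form given by Chen et al.\ (2015), it yields
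\begin{equation}\label{kls}
\Pi^*(u)\le u^{d/\nu_d}.
\end{equation}
This accounts for the first factor in (\ref{intro-exp}), but the same bound applies to all points at level $u$ and so cannot locate the maximizers. We know of no earlier work on the maximizers in growing dimension, or on the second factor in (\ref{intro-exp}).

\section{Condensation and the two-thirds law}
\label{sec-main}

Limits are taken along sequences of pairs $(d,u)$ such that $s\to\infty$, with $r$ fixed. The scales of the problem are
\begin{equation}\label{scales}
m:=\bigg(\frac{(k+2)s}{\theta\log s}\bigg)^{1/(k+2)}
\qquad\textrm{and}\qquad
N:=\frac{s}{m^2}=\frac{\theta}{k+2}\,m^k\log s .
\end{equation}
Let $\Lambda_k$ be the first Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\R^k$, and let $U_k\ge0$ be the corresponding eigenfunction, extended by zero. With $\omega$ denoting the volume of the ellipsoid $\{y:y^\top\Gamma^{-1}y<1\}$, put
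\[
R:=\Big(\frac{2\Lambda_k}{k\omega}\Big)^{1/(k+2)},\qquad
J_*:=\Big(1+\frac k2\Big)\omega R^k,\qquad
V_*(y):=\mathrm{const}\cdot U_k\big(\Gamma^{-1/2}y/R\big),
\]
where the positive constant is such that $\int V_*^2=1$.

\begin{definition}\label{def-cond}\rm
A sequence of points $x$ \emph{condenses} if there are centres $a=a(x)$ such that
\begin{equation}\label{cond}
\sum_j\bigg|\frac{s_j}{s}-\frac1{m^k}V_*\Big(\frac{j-a}{m}\Big)^2\bigg|\to0 .
\end{equation}
In the box model, the sum is over $\Z^k$, with $s_j=0$ outside the box. In the cyclic model, $j-a$ is taken in $(-d/2,d/2]$.
\end{definition}

When $k=1$, the profile in (\ref{cond}) is $(2/w)\cos^2(\pi(j-a)/w)$ on the window $|j-a|\le w/2$, whose length is
\begin{equation}\label{window}
w:=\bigg(\frac{6\pi^2\Gamma s}{\theta\log s}\bigg)^{1/3}.
\end{equation}
In this case $J_*m=3w/2$ and $J_*N=(\theta/2)\,w\log s$.

\begin{theorem}\label{th-box}
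Consider the box model under (A1) and (A2), and let $s\to\infty$ and $n/m\to\infty$. Then
\begin{equation}\label{expansion}
\log\Pi^*(u)=-\frac{s}{\nu_d}-\big(J_*+o(1)\big)N,
\end{equation}
and every sequence of points of maximal dependence condenses. This applies, in particular, when $u\in(0,1)$ is fixed and $d\to\infty$. In that case there is $c>0$ such that, for all large $d$,
\begin{equation}\label{loss}
C(u,\dots,u)\le e^{-cd}\,\Pi^*(u).
\end{equation}
\end{theorem}

At a fixed level, almost all the stress thus falls on a number of risks of order $(d/\log d)^{k/(k+2)}$. For $k=1$ we obtain (\ref{intro-exp}) with $a_*=(3\pi^2\Gamma\theta^2/4)^{1/3}$.

The cyclic model has no boundary, and there we can follow the path all the way into the tail.

\begin{theorem}\label{th-cycle}
Consider the cyclic model under (A1) and (A2). Let $s\to\infty$, with $d\ge2$ either bounded or not.
\begin{enumerate}[(i)]
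\item If $\limsup d/w<3/2$, then eventually $(u,\dots,u)$ is the only point of maximal dependence.
\item If $\liminf d/w>3/2$, then (\ref{expansion}) holds and every sequence of points of maximal dependence condenses. Bound (\ref{loss}) holds when $u$ is fixed.
\item If $d/w\to3/2$, then every sequence of points of maximal dependence has a subsequence that either lies on the diagonal or condenses.
\end{enumerate}
\end{theorem}

Part (i) identifies the maximizer exactly. With $d$ fixed, it shows that paths of maximal dependence exist and are diagonal near the origin. Consequently, no index defined by the limit $u\downarrow0$ can distinguish $\Pi^*(u)$ from $C(u,\dots,u)$ in this model. The next statement tells how far into the tail we must go before the two agree.

\begin{corollary}\label{cor}
Consider the cyclic model under (A1) and (A2). Fix $\eta\in(0,1)$, and put
\[
L_d:=\frac{4\theta}{27\pi^2\Gamma}\,d^2\log d .
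\]
For all large $d$, the only point of maximal dependence at any level with $\log(1/u)\ge(1+\eta)L_d$ is the diagonal one. If $s\to\infty$ and $\log(1/u)\le(1-\eta)L_d$, then the points of maximal dependence condense. Moreover, for all large $d$, no path of maximal dependence is continuous.
\end{corollary}

Furman et al.\ (2015) showed that a unique bivariate path is continuous, and noted that one can switch at will between two paths when there are several. The jump in Corollary \ref{cor} is present in every path, although the copula is Gaussian.

\section{A refined decoupling inequality}
\label{sec-dec}

To locate the maximizers, we need to know how much is lost in bound (\ref{kls}) at each point. The following result does not require stationarity.

\begin{theorem}\label{th-dec}
Let $0<\eps<1/2$ and $\alpha>1$. There are continuous functions $g,v:[0,\infty)\to[0,\infty)$, vanishing at $0$, with the following property. For every $d$, every Gaussian copula $C$ whose correlation matrix $\Sigma$ has its eigenvalues in $[2\eps,\alpha]$, and every $x\in(0,1]^d$,
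\begin{equation}\label{dec}
-\log C(x)\ \ge\ \frac s\alpha+\frac1{\alpha^2}\,\mathbf v^\top(\alpha\Id-\Sigma)\mathbf v+\sum_jg(s_j),
\end{equation}
where $\mathbf v$ has the coordinates $v_j=v(s_j)$. For all $t\ge0$, the two functions satisfy
\begin{gather}
g(t)\ge c\log(1+t),\qquad g(t)\ge\frac12\Big(1-\frac1\alpha\Big)\log(1+t)-K,\label{g-bounds}\\
\big(v(t)-\sqrt t\,\big)^2\le K\min\{1,t\}.\label{v-bound}
\end{gather}
For fixed $\eps$, the constants $c,K>0$ can be chosen uniformly over $\alpha$ in compact subsets of $(1,\infty)$.
\end{theorem}

The two new terms in (\ref{dec}) pull in opposite directions. In our models, the quadratic form penalizes differences between the stresses on nearby risks, and so favours spreading the stress. The last term charges a logarithmic price for every stressed risk, and so favours concentrating it. After rescaling by (\ref{scales}), their sum becomes
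\begin{equation}\label{J}
J(V):=\En(V)+|\{V>0\}|,\qquad\textrm{where}\quad\En(V):=\int\nabla V^\top\Gamma\nabla V
\end{equation}
and $|\{V>0\}|$ is the Lebesgue measure of the set. Over non-negative $V$ with $\int V^2=1$, the minimum of $J$ is $J_*$, and it is attained at $V_*$.

This explains the two thirds. When $k=1$, the gradient term at the optimum is half the length term. A window of length $w$ therefore costs as much as $3w/2$ evenly stressed risks, whereas the diagonal pays for $d$ risks and has no gradient.

Functional (\ref{J}) is familiar from random walks penalized by their range (Donsker and Varadhan, 1979; Bolthausen, 1994), and jumps by a universal fraction are known in the formation of equilibrium droplets (Biskup et al., 2002). Our treatment of the functional follows the standard concentration-compactness method (Lions, 1984). The new steps are the reduction of problem (\ref{pi}) to this functional, and the exact identification of the diagonal in Theorem \ref{th-cycle}(i). The reduction starts by splitting off an independent noise, a device used for Gaussian persistence probabilities by Feldheim and Feldheim (2015).

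\section{Examples}
\label{sec-ex}

\subsection{Autoregressive copula}

Let $k=1$ and $r(j)=\rho^{|j|}$ with $0<\rho<1$. Then $1/f(\xi)=(1-2\rho\cos\xi+\rho^2)/(1-\rho^2)$, so that (A1) and (A2) hold with
\[
\nu=\frac{1+\rho}{1-\rho},\qquad\theta=\frac{2\rho}{1+\rho},\qquad\Gamma=\frac{\rho}{1-\rho^2}.
\]
In the setting of Theorem \ref{th-box}, we obtain
\[
w=\bigg(\frac{3\pi^2s}{(1-\rho)\log s}\bigg)^{1/3}
\quad\textrm{and}\quad
\log\Pi^*(u)=-\frac{1-\rho}{1+\rho}\,s-\Big(\frac{\rho}{1+\rho}+o(1)\Big)w\log s .
\]
In the cyclic model, the correlation at lag $h\in\{0,\dots,d\}$ is $(\rho^h+\rho^{d-h})/(1+\rho^d)$, and the transition takes place at
\[
\log(1/u)\sim\frac{8(1-\rho)}{27\pi^2}\,d^2\log d .
\]

\subsection{Separable spatial copula}

Let $k=2$ and $r(j_1,j_2)=\rho^{|j_1|+|j_2|}$ with $0<\rho<1$. The spectral density is the product of two autoregressive ones, and so
\[
\nu=\Big(\frac{1+\rho}{1-\rho}\Big)^2\qquad\textrm{and}\qquad\Gamma=\frac{\rho}{(1+\rho)^2}\,\Id .
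\]
The region is a square and the contours of the correlation function are diamonds. Nevertheless, Theorem \ref{th-box} says that the stress condenses on a disc. Its radial profile is the square of the Bessel function of order zero, cut at its first root.

\section{Concluding notes}
\label{sec-end}

For stationary Gaussian risks satisfying (A1) and (A2), the order of the limits matters. On a cycle of fixed length, the diagonal is maximal once $u$ is small enough. At a fixed level in a growing portfolio, the diagonal misses the maximal probability by an exponential factor, and the most likely scenario is a single localized episode.

Our results are asymptotic, and we give no rates of convergence. Correlations with long memory violate our assumptions; we expect a fractional Dirichlet form to replace $\En$ for them, but have not proved this. The transition on tori with $k\ge2$ is also left open, since bands that wind around the torus then compete with ellipsoids.

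\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
\textsc{Biskup, M., Chayes, L. and Koteck\'y, R.} (2002) On the formation/dissolution of equilibrium droplets. \textit{Europhysics Letters} 60, 21--27.

\hang
\textsc{Bolthausen, E.} (1994) Localization of a two-dimensional random walk with an attractive path interaction. \textit{Annals of Probability} 22, 875--918.

\hang
\textsc{Brascamp, H.J. and Lieb, E.H.} (1976) On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{Journal of Functional Analysis} 22, 366--389.

\hang
\textsc{Brothers, J.E. and Ziemer, W.P.} (1988) Minimal rearrangements of Sobolev functions. \textit{Journal f\"ur die reine und angewandte Mathematik} 384, 153--179.

\hang
\textsc{Chen, W.-K., Dafnis, N. and Paouris, G.} (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Advances in Mathematics} 280, 643--689.

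\hang
\textsc{Donsker, M.D. and Varadhan, S.R.S.} (1979) On the number of distinct sites visited by a random walk. \textit{Communications on Pure and Applied Mathematics} 32, 721--747.

\hang
\textsc{Feldheim, N.D. and Feldheim, O.N.} (2015) Long gaps between sign-changes of Gaussian stationary processes. \textit{International Mathematics Research Notices} 2015, 3021--3034.

\hang
\textsc{Furman, E., Kuznetsov, A., Su, J. and Zitikis, R.} (2016) Tail dependence of the Gaussian copula revisited. \textit{Insurance: Mathematics and Economics} 69, 97--103.

\hang
\textsc{Furman, E., Su, J. and Zitikis, R.} (2015) Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678.

\hang
\textsc{Hashorva, E. and H\"usler, J.} (2003) On multivariate Gaussian tails. \textit{Annals of the Institute of Statistical Mathematics} 55, 507--522.

\hang
\textsc{Hua, L. and Joe, H.} (2011) Tail order and intermediate tail dependence of multivariate copulas. \textit{Journal of Multivariate Analysis} 102, 1454--1471.

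\hang
\textsc{Klein, A., Landau, L.J. and Shucker, D.S.} (1982) Decoupling inequalities for stationary Gaussian processes. \textit{Annals of Probability} 10, 702--708.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026a) Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026b) Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\hang
\textsc{Koike, T., Kato, S. and Hofert, M.} (2023) Measuring non-exchangeable tail dependence using tail copulas. \textit{ASTIN Bulletin} 53, 466--487.

\hang
\textsc{Ledford, A.W. and Tawn, J.A.} (1996) Statistics for near independence in multivariate extreme values. \textit{Biometrika} 83, 169--187.

\hang
\textsc{Lions, P.-L.} (1984) The concentration-compactness principle in the calculus of variations. The locally compact case, part 2. \textit{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire} 1, 223--283.

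\hang
\textsc{Nelson, E.} (1973) The free Markoff field. \textit{Journal of Functional Analysis} 12, 211--227.

\appendix
\section{Appendix: proofs}
\label{appendix}

Positive constants $c$ and $K$ may change from line to line, and never depend on $d$, $u$ or $x$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $H=-\log\bar\Phi$. The expansion of Mills' ratio gives
\begin{equation}\label{mills}
H(z)=\frac{z^2}2+\log(1+z)+O(1),\qquad H'(z)=z+O(z^{-1}),\qquad H''(z)=1+O(z^{-2})
\end{equation}
for $z>0$. If $X\sim N(0,\Sigma)$ and $s_j=H(z_j)$, then $C(x)=\Pb[X_j\ge z_j\textrm{ for all }j]$ by the symmetry of $X$.

\subsection{The decoupling inequality}

We use two known inequalities. First, if a centred Gaussian vector $(Y_j)$ has all variances equal to $b$ and covariance matrix $A\le pb\,\Id$, then
\begin{equation}\label{cdp}
\E\prod_jh_j(Y_j)\le\prod_j\big(\E\,h_j(Y_j)^p\big)^{1/p}
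\end{equation}
for all measurable $h_j\ge0$ (Chen et al., 2015, Theorem 1(i)). Second, if $Y$ and $Y'$ are jointly Gaussian, $1<p'\le p$, and the squared correlation is at most $(p'-1)/(p-1)$, then (Nelson, 1973)
\begin{equation}\label{nelson}
\big\|\E[h(Y')\mid Y]\big\|_p\le\|h(Y')\|_{p'} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-dec}]
Put $b=1-\eps$, $p=(\alpha-\eps)/b>1$ and $F(y)=\Phi(y/\sqrt\eps)$. With $Y\sim N(0,b)$, define
\[
\psi(z)=-\frac1p\log\E\,F(Y-z)^p,\qquad
g(H(z))=\psi(z)-\frac{H(z)}\alpha,\qquad
v(H(z))=\frac{\alpha}{\sqrt2}\,\psi'(z).
\]
All estimates below are uniform over $\alpha$ in compact subsets of $(1,\infty)$.

\medskip\noindent\textit{Step 1: elementary properties.}
The function $\psi$ is smooth and increasing. It is convex because convolution preserves log-concavity. Since $\E F(Y-z)=\bar\Phi(z)$, Jensen's inequality gives $0\le\psi\le H$. Next, $\E F(Y-z)^p$ is $e^{-z^2/(2b)}$ times a Laplace transform, which is log-convex. Hence $\psi''\le1/(pb)\le2$. A non-negative function on $\R$ with this property satisfies $(\psi')^2\le4\psi$, and so
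\begin{equation}\label{psi-prime}
(\psi')^2\le4H .
\end{equation}
In particular, $g$ and $v$ extend continuously by $g(0)=v(0)=0$.

\medskip\noindent\textit{Step 2: inequality (\ref{dec}).}
By continuity, we may assume that all $x_j<1$, and write $s_j=H(z_j)$. Let $A=\Sigma-\eps\Id$ and $M=pb\,\Id-A=\alpha\Id-\Sigma\ge0$. The vector $X$ is the sum of $(Y_j)\sim N(0,A)$ and an independent $N(0,\eps\Id)$ vector. For any $t\in\R^d$, a shift of the integration variable by $At$ gives
\[
C(x)=\E\prod_jF(Y_j-z_j)=e^{-t^\top At/2}\,\E\prod_jF\big(Y_j+(At)_j-z_j\big)e^{-t_jY_j}.
\]
We apply (\ref{cdp}), and then the identity $\E[h(Y)e^{-pt_jY}]=e^{p^2bt_j^2/2}\,\E h(Y-pbt_j)$ in each factor. The result is
\[
\log C(x)\le\frac12t^\top Mt-\sum_j\psi\big(z_j+(Mt)_j\big).
\]
Choose $t_j=\psi'(z_j)$. By convexity, the last sum is at least $\sum_j\psi(z_j)+t^\top Mt$. Hence $-\log C(x)\ge\sum_j\psi(z_j)+t^\top Mt/2$, which is (\ref{dec}).

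\medskip\noindent\textit{Step 3: large positive $z$.}
We have $F(y)\ge c\,e^{-y^2/(2\eps)}/(1+|y|)$ for all $y$, and the reverse bound, with $K$ in place of $c$, for $y\le0$. Completing the square, we find that
\[
\E\frac{e^{-p(Y-z)^2/(2\eps)}}{(1+|Y-z|)^p}
=\sqrt{\eps/\alpha}\;e^{-pz^2/(2\alpha)}\,\E\big(1+|\zeta-\eps z/\alpha|\big)^{-p},
\qquad\zeta\sim N(0,b\eps/\alpha).
\]
For $z\ge1$, the last expectation lies between $cz^{-p}$ and $Kz^{-p}$. The event $\{Y>z\}$ contributes at most $e^{-z^2/(2b)}$ to $\E F(Y-z)^p$, which is negligible because $1/b>p/\alpha$. Therefore
\[
\psi(z)=\frac{z^2}{2\alpha}+\log z+O(1)\qquad\textrm{for}\quad z\ge1 .
\]
Together with (\ref{mills}), this gives $g(t)=\frac12(1-1/\alpha)\log t+O(1)$ for large $t$, and thus the second bound in (\ref{g-bounds}). By convexity, $\psi'(z)$ lies between $\psi(z)-\psi(z-1)$ and $\psi(z+1)-\psi(z)$, so that $\psi'(z)=z/\alpha+O(1)$ for $z\ge2$. This proves (\ref{v-bound}) for $t\ge H(2)$. For smaller $t$, it follows from (\ref{psi-prime}).

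\medskip\noindent\textit{Step 4: large negative $z$.}
Let $q=1-F(Y-z)$. Then $\E q=\Phi(z)$, and $\E q^2$ is the probability that two standard normal variables with correlation $b$ are both below $z$. Looking at their sum, we get $\E q^2\le\Phi\big(z\sqrt{2/(1+b)}\big)=o(\Phi(z))$ when $z\to-\infty$. Since
\[
p\psi(z)\ge1-\E(1-q)^p\ge p\,\E q-p^2\,\E q^2/2
\]
and $\psi\le H\sim\Phi$, we have $g(t)\sim(1-1/\alpha)t$ when $t\downarrow0$.

\medskip\noindent\textit{Step 5: the remaining $z$.}
The function $g$ is jointly continuous in $t>0$ and $\alpha$. In view of Steps 3 and 4, the first bound in (\ref{g-bounds}) will follow once we show that $\psi(z)>H(z)/\alpha$ for every $z$.

For $0<\delta<\eps$, let $Y'$ be $Y$ plus an independent $N(0,\eps-\delta)$ variable. Put $Z=\Phi((Y'-z)/\sqrt\delta)$ and $p'=(\alpha-\delta)/(1-\delta)\ge\alpha$. Then $\E[Z\mid Y]=F(Y-z)$, and the squared correlation of $Y$ and $Y'$ is $(1-\eps)/(1-\delta)=(p'-1)/(p-1)$. By (\ref{nelson}),
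\[
\psi(z)\ge-\frac1{p'}\log\E Z^{p'}\ge-\frac1{p'}\log\big(\bar\Phi(z)-\E[Z-Z^\alpha]\big).
\]
The event $\{|Y'-z|\le\sqrt\delta\}$ shows that $\E[Z-Z^\alpha]\ge c(z)\sqrt\delta$ with $c(z)>0$, whereas $p'=\alpha+O(\delta)$. The right-hand side thus exceeds $H(z)/\alpha$ for small $\delta$. This completes the proof of Theorem \ref{th-dec}.
\end{proof}

\subsection{Condensation}

We treat the two models together. In the box model, vectors are extended by zero to $\Z^k$, and $\mu$ is the uniform probability measure on $[-\pi,\pi]^k$. In the cyclic model, $\mu$ is uniform on the $d$ frequencies $2\pi l/d\in(-\pi,\pi]$. With $\hat y(\xi)=\sum_jy_je^{-ij\cdot\xi}$, we have in both cases
\[
|y|^2=\int|\hat y|^2\,\mathrm{d}\mu\qquad\textrm{and}\qquad y^\top\Sigma y=\frac1{r_d}\int f|\hat y|^2\,\mathrm{d}\mu .
\]
The eigenvalues of $\Sigma$ lie in $[2\eps,\nu_d]$ with $2\eps=\min f/\nu$, and the numbers $\nu_d$ lie in a compact subset of $(1,\infty)$. Define the deficit of a point $x$ by
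\[
D(x):=-\log C(x)-s/\nu_d ,
\]
and let $D^*$ be its minimum at level $u$. Theorem \ref{th-dec} with $\alpha=\nu_d$ says that
\begin{equation}\label{DQP}
D(x)\ge Q+P,\qquad\textrm{where}\quad Q:=\frac{r_d}{\nu^2}\int(\nu-f)|\hat v|^2\,\mathrm{d}\mu\quad\textrm{and}\quad P:=\sum_jg(s_j).
\end{equation}
By (A2), we have $(\nu-f(\xi))/\nu^2=\xi^\top\Gamma\xi+o(|\xi|^2)$ at the origin, and
\begin{equation}\label{Q-low}
Q\ge c\int|\xi|^2|\hat v|^2\,\mathrm{d}\mu .
\end{equation}

\begin{lemma}\label{le-upper}
Let $s\to\infty$.
\begin{enumerate}[(a)]
\item If $n/m\to\infty$ in the box model, or $\liminf d/w>1$ in the cyclic model, then $D^*\le(J_*+o(1))N$.
\item If $s/d\to\infty$ in the cyclic model, then eventually $D^*\le\frac12(1-1/\nu_d)\,d\log(s/d)+Kd$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a vector $y\ge0$ with support $I$ and largest coordinate $y_{\max}$. Let $x_j=\bar\Phi(y_j)$ on $I$ and $x_j=1$ elsewhere. Then $C(x)$ is at least the probability that $(X_j)_{j\in I}$ lies in the cube $y+[0,\delta]^I$, where $\delta=1/(1+y_{\max})$. The submatrix $\Sigma_I$ has determinant at most $1$ and eigenvalues at least $2\eps$. For $h\in[0,\delta]^I$, both $|y||h|$ and $|h|^2$ are at most $|I|$. Bounding the density on the cube, we get
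\[
-\log C(x)\le\tfrac12y^\top\Sigma_I^{-1}y+|I|\big(\log(1+y_{\max})+K\big).
\]
Moreover, $y^\top\Sigma_I^{-1}y=\sup_{t\in\R^I}(2t\cdot y-t^\top\Sigma t)\le r_d\int|\hat y|^2f^{-1}\,\mathrm{d}\mu$. With (\ref{mills}), this yields
\begin{equation}\label{test}
D(x)\le\frac{r_d}2\int\Big(\frac1f-\frac1\nu\Big)|\hat y|^2\,\mathrm{d}\mu
+\sum_{j\in I}\Big(\log(1+y_{\max})-\frac{\log(1+y_j)}{\nu_d}+K\Big).
\end{equation}
For part (b), take all $y_j$ equal to $H^{-1}(s/d)$. The integral then vanishes, and the claim follows.

For part (a), note that $r_d\to1$, and fix a small $\eta>0$. Convolving $V_*$ with a suitable bump and normalizing, we find a smooth $\chi\ge0$ such that $\int\chi^2=1$, $J(\chi)\le J_*+\eta$, and $\{\chi>0\}$ is a slight dilation of the ellipsoid $\{V_*>0\}$. Let $y_j=\beta\chi((j-a)/m)$, with $a$ chosen so that the support fits into the box or the cycle. Choose $\beta$ so that $\sum_{j\in I}H(y_j)=s$. Since $|I|\sim m^k|\{\chi>0\}|=o(s)$, this is possible, and
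\[
\beta^2\sim\frac{2s}{m^k},\qquad\log\beta\sim\frac{\log s}{k+2}.
\]
The limiting proportion of $j\in I$ with $y_j\le\delta\beta$ tends to $0$ with $\delta$. Hence the sum in (\ref{test}) is asymptotic to $\theta|I|\log\beta\sim N|\{\chi>0\}|$.

To handle the integral, let $\sigma(\xi)=(e^{i\xi_l}-1)_{l\le k}$. By (A1) and (A2),
\[
1/f-1/\nu\le(1+\eta)\,\bar\sigma^\top\Gamma\sigma+K_\eta|\sigma|^4 .
\]
Parseval's identity turns the two terms on the right into sums of squared first and second differences of $y$. These are Riemann sums, and the first term of (\ref{test}) is at most
\[
\tfrac12\beta^2m^{k-2}\big((1+\eta)\En(\chi)+o(1)\big)=N\big((1+\eta)\En(\chi)+o(1)\big).
\]
Letting $\eta\downarrow0$ finishes the proof.
\end{proof}

We next pass from the lattice to the continuum. Let $\Omega$ be $\R^k$ in the box model, and the circle of length $d/m$ in the cyclic model. We define $J$ and $\En$ on $\Omega$ by (\ref{J}), and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. To a point $x$ we attach the function
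\[
V(y):=\big(m^ks_{\lfloor my\rfloor}/s\big)^{1/2},\qquad y\in\Omega,
\]
which has $\|V\|=1$.

\begin{lemma}\label{le-cont}
Let $s\to\infty$ and $D(x)=O(N)$, and in the cyclic model let $\liminf d/m>0$. Then there are non-negative $G\in H^1(\Omega)$ such that $\|G\|=1$, $\|G-V\|\to0$, and
\begin{equation}\label{G-bounds}
\En(G)\le Q/N+o(1),\qquad|\{G>0\}|\le P/N+o(1).
\end{equation}
In particular, $J(G)\le D(x)/N+o(1)$.
\end{lemma}

\begin{proof}
Here $r_d\to1$, and both $Q$ and $P$ are $O(N)$. Put $\eta=1/\log s$ and $S=\eta^2s/m^k$, so that $\log S\sim2(\log s)/(k+2)$. The set $\{V>\eta\}$ corresponds to the risks with $s_j>S$. The second bound in (\ref{g-bounds}) therefore gives
\begin{equation}\label{vol}
|\{V>\eta\}|\le P/N+o(1).
\end{equation}
If $s_j\le S$, then concavity of the logarithm and the first bound in (\ref{g-bounds}) give $s_j\le KSg(s_j)/\log S$. Hence, with $V_0=V\one_{\{V>\eta\}}$,
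\begin{equation}\label{low-mass}
\|V-V_0\|^2\le\frac{KSP}{s\log S}=O(\eta^2).
\end{equation}

Now remove the high frequencies of $\mathbf v$ by defining the real functions
\[
\tilde v(y)=\int_{|\xi|\le m^{-1/2}}\hat v(\xi)e^{iy\cdot\xi}\,\mu(\mathrm{d}\xi)
\qquad\textrm{and}\qquad W(y)=(m^k/s)^{1/2}\,\tilde v(my).
\]
By Plancherel's theorem,
\begin{equation}\label{W-energy}
\En(W)=\frac1N\int_{|\xi|\le m^{-1/2}}\xi^\top\Gamma\xi\,|\hat v|^2\,\mathrm{d}\mu\le(1+o(1))\frac QN .
\end{equation}
For $h\in[0,1)^k$, Parseval's identity and (\ref{Q-low}) give
\[
\sum_j\big(\tilde v(j+h)-v_j\big)^2
=\int_{|\xi|\le m^{-1/2}}|e^{ih\cdot\xi}-1|^2|\hat v|^2\,\mathrm{d}\mu+\int_{|\xi|>m^{-1/2}}|\hat v|^2\,\mathrm{d}\mu\le KmQ .
\]
Also, $\sum_j(v_j-\sqrt{s_j})^2\le KP$ by (\ref{g-bounds}) and (\ref{v-bound}). Integrating over $h$, we obtain
\[
\|W-V\|^2\le K(mQ+P)/s=O(1/m).
\]
Together with (\ref{low-mass}), this shows that $\delta:=\|W-V_0\|+\eta\to0$.

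Put $G_0=(W-\sqrt\delta)_+$. Then $\En(G_0)\le\En(W)$. Chebyshev's inequality, applied on $\{V_0=0\}$, gives $|\{G_0>0\}|\le|\{V>\eta\}|+\delta$. Finally, comparing both functions with $(V_0-\sqrt\delta)_+$, we get
\[
\|G_0-V_0\|\le\delta+\sqrt\delta\,|\{V>\eta\}|^{1/2}\to0 .
\]
By (\ref{vol}) and (\ref{W-energy}), the function $G=G_0/\|G_0\|$ has the required properties.
\end{proof}

\begin{lemma}\label{le-fk}
Every non-negative $G\in H^1(\R^k)$ satisfies $J(G)\ge J_*\|G\|^{2k/(k+2)}$. If $G_l\ge0$, $\|G_l\|=1$ and $J(G_l)\to J_*$, then $\inf_a\|G_l-V_*(\cdot-a)\|\to0$.
\end{lemma}

\begin{proof}
Suppose that $|\{G>0\}|=\omega\varrho^k\in(0,\infty)$. After the substitution $y=\Gamma^{1/2}y'$, the Faber-Krahn inequality states that $\En(G)\ge\Lambda_k\varrho^{-2}\|G\|^2$. Equality holds only for multiples of translates of $U_k(\Gamma^{-1/2}y/\varrho)$; for functions in $H^1$, this follows from the equality case of the P\'olya-Szeg\H{o} inequality (Brothers and Ziemer, 1988). Minimizing $\Lambda_k\varrho^{-2}\|G\|^2+\omega\varrho^k$ over $\varrho$ proves the first claim. It also shows that the minimizers of norm one are the translates of $V_*$.

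For the second claim, it suffices to find, in any subsequence, a further subsequence along which it holds. The sequence $(G_l)$ is bounded in $H^1$, and the measures $|\{G_l>0\}|$ are bounded. If $\sup_a\int_{|y-a|<1}G_l^2$ tended to $0$, then $G_l$ would tend to $0$ in $L^q$ for some $q>2$ (Lions, 1984, Lemma I.1), and thus in $L^2$ by H\"older's inequality. This is impossible. After translating and passing to a subsequence, we may therefore assume that $G_l\to G\ne0$ weakly in $H^1$ and almost everywhere. Put $\gamma=\|G\|^2\in(0,1]$. By Fatou's lemma, $|\{G>0\}|<\infty$.

Fix $\eta>0$, and let $T_l=(G_l-G-\eta)_+$. Weak convergence gives
\[
\En(G_l)=\En(G)+\En(G_l-G)+o(1)\ge\En(G)+\En(T_l)+o(1).
\]
At almost every point of $\{G>0\}$, we eventually have $G_l>0$ and $T_l=0$. Since $\{T_l>0\}\subset\{G_l>0\}$, it follows that
\[
|\{G_l>0\}|\ge|\{G>0\}|+|\{T_l>0\}|+o(1).
\]
Furthermore, $\|G_l-G\|^2\to1-\gamma$, and the negative part of $G_l-G$ tends to $0$ in $L^2$ because it is dominated by $G$. Hence $\liminf\|T_l\|\ge\sqrt{1-\gamma}-K\eta$. Applying the first claim to $G$ and to $T_l$, and letting $\eta\downarrow0$, we arrive at
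\[
1\ge\gamma^{k/(k+2)}+(1-\gamma)^{k/(k+2)}.
\]
This forces $\gamma=1$. Thus $G_l\to G$ in $L^2$ and $J(G)\le J_*$, so that $G$ is a translate of $V_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-box}]
Let $x$ be a point of maximal dependence. By Lemmas \ref{le-upper}(a), \ref{le-cont} and \ref{le-fk},
\[
J_*\le J(G)\le D^*/N+o(1)\le J_*+o(1).
\]
This proves (\ref{expansion}), and shows that $\|V-V_*(\cdot-a/m)\|\to0$ for suitable $a$. The squares of these functions are then close in $L^1$, which gives (\ref{cond}) because $V_*$ is continuous with compact support.

When $u$ is fixed, $s$ is proportional to $d=n^k$, so that $m=o(n)$ and $N=o(d)$. By (\ref{DQP}) and (\ref{g-bounds}), the deficit of the diagonal point is at least $cd\log(1+\log(1/u))$. Bound (\ref{loss}) follows.
\end{proof}

\subsection{The diagonal phase}

From now on we work in the cyclic model, and write $B=\Sigma^{-1}$. By (A1) and Wiener's lemma, the Fourier coefficients of $1/f$ are absolutely summable. The entries of $B$ are $r_d$ times their periodizations, and so
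\begin{equation}\label{B}
\max_i\sum_j|B_{ij}|\le K,\qquad B\ge\nu_d^{-1}\Id,\qquad B\one=\nu_d^{-1}\one ,
\end{equation}
where $\one=(1,\dots,1)$. We first bound the overshoot of $X$ over a high threshold, uniformly in the dimension.

\begin{lemma}\label{le-over}
Let $Z$ have density proportional to $\exp(-t\cdot y-y^\top By/2)$ on $[0,\infty)^d$, and let $\tau=\min_jt_j$. There is $\tau_0$, independent of $d$, such that for $\tau\ge\tau_0$ and all $a\in\R^d$,
\[
\max_j\E Z_j\le K/\tau\qquad\textrm{and}\qquad\Var[a\cdot Z]\le K|a|^2/\tau^2 .
\]
\end{lemma}

\begin{proof}
The law of $Z$ is a Gaussian law with covariance $\Sigma\le\nu_d\Id$, conditioned on a convex set. The variance inequality of Brascamp and Lieb (1976) therefore gives
\begin{equation}\label{poincare}
\Var[h(Z)]\le\nu_d\,\E|\nabla h(Z)|^2
\end{equation}
for polynomials $h$. Integration by parts gives
\begin{equation}\label{ibp}
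\E\big[Z_j\big(t_j+(BZ)_j\big)h(Z)\big]=\E\big[h(Z)+Z_j\partial_jh(Z)\big],
\end{equation}
where the boundary term vanishes because of the factor $Z_j$.

Let $\bar z=\max_j\E Z_j$. By (\ref{poincare}), $\E Z_j^2\le\nu_d+\bar z^2$. Equation (\ref{ibp}) with $h=1$, together with (\ref{B}), then yields $\tau\bar z\le K_1(1+\bar z^2)$ for a constant $K_1$. If $\tau>2K_1$, this excludes $\bar z=1$. The same is true when $t$ is replaced by $t+\sigma\one$ with $\sigma\ge0$. Since $\bar z$ is continuous in $\sigma$ and tends to $0$ when $\sigma\to\infty$, we conclude that $\bar z<1$. Thus $\bar z\le2K_1/\tau$ and $\E Z_j^2\le K$.

Now take $h(y)=a\cdot(y-\E Z)$ in (\ref{ibp}), multiply by $a_j/t_j$ and sum over $j$. We obtain
\[
\Var[a\cdot Z]=\sum_j\frac{a_j^2\,\E Z_j}{t_j}-\Cov[q(Z),a\cdot Z],
\qquad\textrm{where}\quad q(y)=\sum_j\frac{a_j}{t_j}y_j(By)_j .
\]
The sum on the right is at most $K|a|^2/\tau^2$. The gradient of $q$ is the sum of the vector $(a_j(By)_j/t_j)_j$ and the image of $(a_jy_j/t_j)_j$ under $B$. Hence (\ref{B}) and (\ref{poincare}) give $\Var[q(Z)]\le K|a|^2/\tau^2$. The absolute value of the covariance is at most half the sum of the two variances, and the lemma follows.
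\end{proof}

\begin{lemma}\label{le-diag}
Put $L=s/d$. Suppose that $L/d^2\to\infty$, and that the points $x$ at level $u$ satisfy $\max_j|s_j/L-1|\to0$. Then eventually $C(x)<C(u,\dots,u)$ unless $x=(u,\dots,u)$.
\end{lemma}

\begin{proof}
Write $L=H(z_0)$ and $s_j=H(z_0+h_j)$. Then $z_0^2\sim2L$ and $\max_j|h_j|=o(z_0)$. Since $\sum_jH(z_0+h_j)=dH(z_0)$, Taylor's formula and (\ref{mills}) give
\begin{equation}\label{sum-h}
\sum_jh_j=-\frac{|h|^2}{2z_0}\big(1+O(z_0^{-2})\big).
\end{equation}
Let $\Psi(z)=-\log\Pb[X_j\ge z_j\textrm{ for all }j]$. Up to an additive constant,
\[
\Psi(z)=\frac12z^\top Bz-\log\int_{[0,\infty)^d}e^{-(Bz)\cdot y-y^\top By/2}\,\mathrm{d}y .
\]
With $Z$ as in Lemma \ref{le-over} for $t=Bz$, the gradient of $\Psi$ is $B(z+\E Z)$, and its Hessian is $B-B\,\Cov[Z]\,B$.

On the segment from $z_0\one$ to $z_0\one+h$, every coordinate of $Bz$ is $(1+o(1))z_0/\nu_d$, by (\ref{B}). Lemma \ref{le-over} shows that the Hessian is at least $B-Kz_0^{-2}\Id$ there. At $z_0\one$, all the means $\E Z_j$ are equal by cyclic symmetry. The gradient at that point is thus a scalar multiple of $\one$, the scalar being $(z_0+O(z_0^{-1}))/\nu_d$. Taylor's formula and (\ref{sum-h}) now give
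\[
\Psi(z_0\one+h)-\Psi(z_0\one)\ge\frac12h^\top\big(B-\nu_d^{-1}\Id\big)h-K\frac{|h|^2}{z_0^2}.
\]
The matrix $B-\nu_d^{-1}\Id$ annihilates $\one$. Its other eigenvalues are $r_d(1/f(2\pi l/d)-1/\nu)\ge c/d^2$, by (A2). By (\ref{sum-h}), the component of $h$ along $\one$ has squared length
\[
\frac1d\Big(\sum_jh_j\Big)^2\le\frac{|h|^4}{dz_0^2}\le|h|^2\,\frac{\max_jh_j^2}{z_0^2}=o(|h|^2).
\]
Consequently, $\Psi(z_0\one+h)-\Psi(z_0\one)\ge(c/d^2-K/L)|h|^2$, which is eventually positive unless $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-cycle}]
Take any sequence of points of maximal dependence. It is enough to argue along subsequences, and so we assume that $d/m\to\ell\in[0,\infty]$. Since $J_*m=3w/2$, the three parts of the theorem correspond to $\ell<J_*$, $\ell>J_*$ and $\ell=J_*$.

If $0<\ell<\infty$, then $\log(s/d)\sim(2/3)\log s$, and Lemma \ref{le-upper}(b) gives $D^*\le(\ell+o(1))N$. If $\ell\ge J_*$, then Lemma \ref{le-upper}(a) applies. For every $\ell>0$, Lemma \ref{le-cont} thus provides continuous functions $G$ on the circle with
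\begin{equation}\label{min}
J(G)\le D^*/N+o(1)\le\min\{\ell,J_*\}+o(1).
\end{equation}
After passing to a further subsequence, we are in one of three cases.

\medskip\noindent\textit{Case 1: $\ell>0$, and each $G$ has a zero.}
Cut the circle at a zero and extend $G$ by zero to $\R$. This does not change $J(G)$, and so $J(G)\ge J_*$ by Lemma \ref{le-fk}. It follows from (\ref{min}) that $\ell\ge J_*$, $J(G)\to J_*$ and $D^*/N\to J_*$. By Lemma \ref{le-fk} again, $G^2$ is close in $L^1(\R)$ to a translate of $V_*^2$. Wrapping the line around the circle does not increase $L^1$-distances. Hence the points condense, and (\ref{expansion}) holds.

\medskip\noindent\textit{Case 2: $\ell>0$, and no $G$ has a zero.}
Now $|\{G>0\}|=d/m$, and (\ref{min}) gives $\ell\le J_*$. By (\ref{G-bounds}), we have $P\ge(\ell-o(1))N$. Therefore $Q\le D^*-P\le o(N)$, that is, $Q=o(s/d^2)$.

\medskip\noindent\textit{Case 3: $\ell=0$.}
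Here $d^3=o(s/\log s)$. Lemma \ref{le-upper}(b) gives $Q\le D^*\le Kd\log s$, and again $Q=o(s/d^2)$.

\medskip
In Cases 2 and 3 we have $d=O(m)$, so that $L=s/d$ satisfies $L/d^2\to\infty$. By the Cauchy-Schwarz inequality and (\ref{Q-low}),
\[
\max_{i,j}(v_i-v_j)^2\le d\sum_j(v_{j+1}-v_j)^2\le KdQ=o(L).
\]
Since $|v_j-\sqrt{s_j}|\le K$ and the average of the $s_j$ is $L$, we get $\max_j|s_j/L-1|\to0$. By Lemma \ref{le-diag}, the points are eventually diagonal.

When $\ell<J_*$, only Cases 2 and 3 can occur, which proves (i). When $\ell>J_*$, only Case 1 can occur, which proves (ii); bound (\ref{loss}) follows as in the box model. When $\ell=J_*$, Cases 1 and 2 give (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\log(1/u)=\gamma L_d$ with $\gamma>0$ fixed and $d\to\infty$, then $\log s\sim3\log d$, and (\ref{window}) gives $d/w\to(3/2)\gamma^{-1/3}$. Since $w$ is increasing in $s>e$, the first two claims follow from parts (i) and (ii) of Theorem \ref{th-cycle}.

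For the last claim, consider the interval of levels at which $s>e$ and $1\le d/w\le2$, and the continuous function
\[
\Theta(x)=(ds)^{-1/2}\sum_j\sqrt{s_j}.
\]
It equals $1$ on the diagonal. Along a condensing sequence, the Cauchy-Schwarz inequality, applied inside and outside the window, gives $\Theta\le\sqrt{w/d}+o(1)$. By Theorem \ref{th-cycle}, any sequence of points of maximal dependence at these levels, with $d\to\infty$, has a subsequence along which either $\Theta=1$ or $\limsup\Theta\le\sqrt{2/3}<0.9$. Hence, for large $d$, none of these points has $\Theta=0.9$. However, $\Theta=1$ at the end of the interval where $d/w=1$, and $\Theta<0.9$ at the end where $d/w=2$. By the intermediate value theorem, no path of maximal dependence is continuous on this interval.
\end{proof}

\end{document}
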